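# Guarded Fixpoint Definability over Finite Structures for GNFP and GSO-Definable Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** We decide whether a sentence is equivalent, over finite structures, to a sentence of guarded fixpoint logic, or of guarded or unary negation fixpoint logic of a given width. The input is any Boolean combination of guarded negation fixpoint sentences and Datalog queries, each query being supplied with an equivalent sentence of guarded second-order logic. For these inputs, finite satisfiability is also decidable, and definability coincides with bisimulation invariance among finite structures. The main step is to compute a $\mu$-calculus formula that recognizes, on regular tree codes, when every finite homomorphic image of the coded structure satisfies such a query.

## 1 Introduction

Guarded fixpoint logic (GFP), unary negation fixpoint logic (UNFP) and guarded negation fixpoint logic (GNFP) cannot tell a structure from a suitable tree-like unravelling of it. Benedikt, Bourhis and Vanden Boom [BBV19] turned this fact into a test for definability. For suitable $\phi$, the property "the unravelling satisfies $\phi$" is always expressible in the target logic, and $\phi$ is definable exactly when it is equivalent to this candidate. Unravellings are infinite, and [BBV19] leaves the problem open over finite structures.

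The finite problem has different answers. The existence of a directed cycle is destroyed by unravelling. Over finite structures, however, it is equivalent to the existence of an infinite walk, which GFP can express. A finite test must therefore account for patterns that are absent from the unravelling but appear whenever it is folded into a finite structure.

We determine these patterns for a class of recursive queries that has no syntactic restriction. A *GSO-Datalog query* is a Datalog program together with a formula of guarded second-order logic (GSO) that is equivalent to it on finite structures. Our algorithms receive both and take the equivalence on trust. The class includes monadic and guarded Datalog, conjunctive two-way regular path queries, regular queries [RRV17] and nested guarded queries [BKrR15]. An *extended sentence* is a Boolean combination of GNFP sentences and Boolean GSO-Datalog queries.

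Our *targets* are those of [BBV19]: $\mathrm{GFP}[\sigma',\sigma_g]$ and $\mathrm{GNFP}^k[\sigma',\sigma_g]$. Here $\sigma'$ is any part of the input signature $\sigma$, guards come from $\sigma_g\subseteq\sigma'$, and $k$ is at least the maximal arity in $\sigma$. Taking $\sigma_g=\emptyset$ in the second gives $\mathrm{UNFP}^k$.

**Theorem 1.1.** *Given an extended sentence $\phi$ and a target $\mathcal L$, one can compute a sentence $\phi^{\mathcal L}\in\mathcal L$ such that the following are equivalent:*

1. *$\phi$ is equivalent to an $\mathcal L$-sentence over finite structures;*
2. *any two finite $\mathcal L$-bisimilar structures agree on $\phi$;*
3. *$\phi$ is equivalent to $\phi^{\mathcal L}$ over finite structures.*

*It is decidable whether these conditions hold.*

**Theorem 1.2.** *Finite satisfiability is decidable for extended sentences. In particular, it is decidable whether every finite model of a GNFP sentence satisfies a given Boolean GSO-Datalog query.*

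Both rest on the following result. Call a query *unavoidable* for a structure $\mathfrak U$ if it holds in every finite structure to which $\mathfrak U$ has a homomorphism.

**Theorem 1.3.** *Given a Boolean GSO-Datalog query $Q$ and a number $m$, one can compute a $\mu$-calculus formula $Q^\infty$ with the following property. For every regular tree code $t$ with bags of size at most $m$, we have $t\models Q^\infty$ if and only if $Q$ is unavoidable for the structure coded by $t$.*

The hard direction is to build a finite image that fails $Q$. Removing short cycles is not enough, since a Datalog derivation can be arbitrarily large and can combine facts about distant elements to any depth. We fold the code into a finite graph in which the constraints imposed by any derivation follow from a tree of bounded size.

These results do not cover every input allowed in [BBV19], which treats all GSO sentences invariant under a guarded negation bisimulation of bounded width. The finite problem for that whole class remains open here. So does the equivalence of (1) and (2) for arbitrary GSO sentences.

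### Related work

Grädel, Hirsch and Otto [GHO02] characterized GFP within GSO over all structures. Over finite structures, Otto [Ott12] characterized the guarded fragment within first-order logic, and Pflueger, Marti and Kostylev [PMK24] characterized the two-way $\mu$-calculus within parameter-free monadic least fixpoint logic. Colcombet, Doumane and Kuperberg [CDK25] treat one-way bisimulation and monadic second-order logic.

Finite satisfiability is decidable for GFP [BB12] and GNFP [BCS15]. Finite entailment is decidable for unions of conjunctive queries under guarded constraints [BGO14], and for one-way conjunctive regular path queries under $\mathcal{ALC}$ constraints [GGIM22]. The intersection of Datalog and GSO was studied by Bodirsky, Knäuer and Rudolph [BKR21].

Several ideas in the proofs come from elsewhere. The forward and backward mappings are those of [GHO02, BBV19]. Section 4 makes effective the template construction of [BHM12, BKR21]. The folding in Section 5.2 follows Bojańczyk's use of bounded signatures [Boj02]. Relations along closed walks are familiar from the Prague instances of Barto and Kozik [BK14]. We use Ash's theorem [Ash91] and Otto's coset-acyclic groupoids [Ott18] as black boxes; see [ABO22] for related finite approximations of free groups.

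### Organization

Section 2 collects definitions and imported results. Section 3 derives Theorems 1.1 and 1.2 from Theorem 1.3, which is proved in Sections 4 and 5. Section 6 gives further applications, and Section 7 concludes.

## 2 Preliminaries

Signatures are finite and relational, with positive arities. We write $\mathfrak A\to\mathfrak B$ if there is a homomorphism from $\mathfrak A$ to $\mathfrak B$. Auxiliary structures may be empty. A tuple is *guarded* if its elements occur together in an atom, or if it has at most one distinct element.

### 2.1 Logics and queries

We use the logics and games of [BBV19]. In the *block $k$-width game*, a position is a partial isomorphism between strictly $\sigma_g$-guarded sets. Spoiler enlarges one of the two sets to at most $k$ elements, Duplicator extends the map to a partial homomorphism, and Spoiler restricts it to a strictly $\sigma_g$-guarded subset. In the *guarded game*, the enlarged set must itself be guarded.

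Two structures are *$\mathcal L$-bisimilar* if Duplicator wins the appropriate game on their $\sigma'$-reducts: the guarded game for GFP, and the block $k$-width game for $\mathrm{GNFP}^k$. This is an equivalence relation that preserves $\mathcal L$-sentences.

Every GFP or GNFP sentence can be effectively written in $\mathrm{GNFP}^l$ for some $l$. The fixpoint-free fragment GNF has the finite model property [BCS15].

Datalog programs have no negation, inequality or constants. Suppose the rules of a Boolean query $Q$ have at most $\ell$ variables. Then a structure, finite or not, satisfies $Q$ if and only if it receives a homomorphism from an *expansion* of $Q$. Expansions are finite structures of tree-width less than $\ell$.

### 2.2 Tree codes and unravellings

A *tree code* $t$ is a rooted tree in which each node carries a *bag*, that is, a structure on $\{1,\dots,n\}$ for some $n\le m$. Each edge carries an *overlap*, a partial injection between the two bags. The *decoding* $\mathfrak D(t)$ is the disjoint union of the bags, with elements identified along overlaps. The same definition decodes any graph labelled with bags and overlaps.

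A code is *consistent* if its root bag is empty and its overlaps are partial isomorphisms. It is *regular* if it is the unfolding of a finite directed graph.

**Fact 2.1** ([BBV19], Lemmas Fwd, GFP-Bwd and $\mathrm{GNFP}^k$-Bwd). *Let $m$ be at least the arities, the width of $\psi$ and the width of the target.*

1. *From a GNFP sentence $\psi$ one can compute a $\mu$-calculus formula $\psi^\mu$ such that, for consistent codes, $t\models\psi^\mu$ iff $\mathfrak D(t)\models\psi$.*
2. *For each target $\mathcal L$, every structure $\mathfrak A$ has a consistent code $t_{\mathcal L}(\mathfrak A)$ whose decoding is $\mathcal L$-bisimilar to $\mathfrak A$. From a $\mu$-calculus formula $\chi$ one can compute $\chi^{\leftarrow}\in\mathcal L$ such that $\mathfrak A\models\chi^{\leftarrow}$ iff $t_{\mathcal L}(\mathfrak A)\models\chi$.*

Relations outside $\sigma'$ are empty in the decoding of $t_{\mathcal L}(\mathfrak A)$.

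We need the shape of this code when $\mathfrak A$ is finite. There is a finite undirected graph $G$, possibly with loops, in which each vertex $g$ carries a set $A_g$ of elements of $\mathfrak A$ and some of the $\sigma'$-atoms on it. The nodes of the code are the walks in $G$ from a vertex carrying the empty set. A walk ending in $g$ lies *over* $g$ and has the bag of $g$. Adjacent nodes over $g$ and $g'$ share the elements of $A_g\cap A_{g'}$, and these form a guarded set.

For GFP, the vertices of $G$ are the strictly $\sigma_g$-guarded sets, and any two are adjacent. For $\mathrm{GNFP}^k$ the code is the plump unravelling. Its vertices are the strictly $\sigma_g$-guarded sets $X$ and the pairs $(Y,\tau)$, where $|Y|\le k$ and $\tau$ is a set of atoms of $\mathfrak A$ on $Y$ that agrees with $\mathfrak A$ on every set that is $\sigma_g$-guarded in $\tau$. The pair $(Y,\tau)$ is adjacent to $X\subseteq Y$ when $X$ is strictly $\sigma_g$-guarded in $\tau$.

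The formulas that we evaluate on codes do not depend on how each bag is numbered. We may therefore fix one numbering for each vertex of $G$, which makes $t_{\mathcal L}(\mathfrak A)$ regular.

### 2.3 Finite groups and coverings

Graphs may have parallel edges. A *covering* is a surjective graph homomorphism that is bijective on the edges at each vertex. A homomorphism from a tree lifts along any covering.

**Fact 2.2** (type II theorem, [Ash91]). *Let $\eta:X^*\to M$ be a morphism into a finite monoid. Let $D$ be a submonoid of $M$ such that $aDb\cup bDa\subseteq D$ whenever $aba=a$. Then there is a morphism $\gamma$ from $X^*$ into a finite group such that $\gamma(u)=1$ implies $\eta(u)\in D$.*

Let $\pi:\Delta\to\Gamma$ be a covering and $K$ a set of edges of $\Gamma$. Write $x\sim_K y$ if some walk from $x$ to $y$ in $\Delta$ projects into $K$. The classes of $\sim_K$ are the *$K$-cosets*.

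**Fact 2.3** ([Ott18]). *For every finite connected loopless graph $\Gamma$ and every $N$, there is a finite connected covering $\Delta$ with the following property. If $2\le n\le N$ and $x_i\sim_{K_i}x_{i+1}$ for all $i\in\mathbb Z/n$, then there are $i$ and $z$ with*
$$x_i\sim_{K_{i-1}\cap K_i}z\sim_{K_i\cap K_{i+1}}x_{i+1}.$$

In the terminology of [Ott18], $\Delta$ is a component of the Cayley graph of a finite $N$-acyclic groupoid generated by the edges of $\Gamma$. The property says that there are no coset cycles of length at most $N$.

## 3 Decidability via finite companions

In this section we assume Theorem 1.3. We first replace the unravelling by a finite structure.

**Lemma 3.1.** *Let $\mathfrak A$ be finite and $\mathfrak U=\mathfrak D(t_{\mathcal L}(\mathfrak A))$. Let $\mathfrak F$ be finite with $\mathfrak U\to\mathfrak F$, and let $l\in\mathbb N$. There is a finite $\mathfrak B$ with $\mathfrak U\to\mathfrak B\to\mathfrak F$ that is $\mathcal L$-bisimilar to $\mathfrak A$ and satisfies the same $\mathrm{GNFP}^l$ sentences as $\mathfrak U$.*

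*Proof.* Increase $l$ so that it bounds the arities, the bag sizes and the width of the target.

Colour the guarded tuples of $\mathfrak U$ of length at most $l$ as follows. Suppose $\bar u$ is a copy of $\bar a$ and lies in a node over $g$. Its colour consists of $\bar a$ and the component of $g$ in the subgraph of $G$ induced by the vertices containing $\bar a$. The nodes containing $\bar u$ form a subtree, so the choice of node does not matter.

Suppose $\bar u$ and $\bar u'$ have the same colour. By following children within that component, we find nodes containing them that lie over the same vertex. Every node has a child over each neighbour of its vertex. So the map sending the first node to the second extends to a homomorphism from the undirected tree to itself over $G$. This induces a colour-preserving endomorphism of $\mathfrak U$ that sends $\bar u$ to $\bar u'$. Hence tuples of one colour satisfy the same conjunctive queries, even queries that mention colours.

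Expand $\mathfrak U$ by a relation for each colour, and by unary predicates recording a homomorphism to $\mathfrak F$. The expansion satisfies a GNF sentence stating the following.

- Every guarded tuple of length at most $l$ has a colour.
- For each colour and each conjunctive query with at most $l$ variables over $\sigma$, equality and the colours, either all tuples of that colour satisfy the query or none do, as in $\mathfrak U$. Boolean queries of this kind have the same truth value as in $\mathfrak U$.
- The unary predicates define a homomorphism to $\mathfrak F$.

Let $\mathfrak B$ be the $\sigma$-reduct of a finite model of this sentence. Then $\mathfrak B\to\mathfrak F$.

Duplicator wins the block $l$-width game between $\mathfrak U$ and $\mathfrak B$ by pairing tuples of the same colour. Such a pair is a partial isomorphism, by the quantifier-free queries. When Spoiler enlarges a set, the atoms and colours on the enlarged set form a conjunctive query, and a match on the other side is her reply. The same strategy wins the game for $\mathcal L$. So $\mathfrak B$ is $\mathcal L$-bisimilar to $\mathfrak U$, and hence to $\mathfrak A$.

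Finally, we build a colour-preserving homomorphism $\mathfrak U\to\mathfrak B$ from the root down. Each bag meets its parent in a guarded tuple, so the second item extends the map to that bag. ∎

Let $\phi$ be an extended sentence. Replace each GNFP sentence $\psi$ in it by $\psi^\mu$ and each query $Q$ by $Q^\infty$. Apply the backward mapping to this Boolean combination, and call the result $\phi^{\mathcal L}$.

**Proposition 3.2.** *Every finite $\mathfrak A$ is $\mathcal L$-bisimilar to a finite $\mathfrak B$ such that $\mathfrak A\models\phi^{\mathcal L}$ iff $\mathfrak B\models\phi$.*

*Proof.* Let $\mathfrak U$ be as above. For each query of $\phi$ that is avoidable for $\mathfrak U$, choose a finite structure witnessing this. Let $\mathfrak F$ be the product of these structures and $\mathfrak A$, and apply Lemma 3.1 with $l$ large.

The avoidable queries fail in $\mathfrak B$ because $\mathfrak B\to\mathfrak F$. The others hold because $\mathfrak U\to\mathfrak B$. The GNFP sentences have the same values in $\mathfrak B$ as in $\mathfrak U$. Now apply Theorem 1.3 and Fact 2.1. ∎

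*Proof of Theorem 1.2.* Let $l$ bound the arities, the widths of the GNFP sentences and the number of variables in each Datalog rule of $\phi$. Add a fresh $l$-ary relation $H$, and let $\mathcal L$ be GFP over $\sigma\cup\{H\}$, with all relations allowed as guards. We claim that $\phi$ has a finite model iff $\phi^{\mathcal L}$ does. The latter is decidable [BB12].

If $\phi^{\mathcal L}$ has a finite model, then so does $\phi$, by Proposition 3.2.

Conversely, let $\mathfrak A$ be a finite model of $\phi$, and interpret $H$ as the full relation. Every set of at most $l$ elements is now a vertex of $G$. So the $\sigma$-reduct of $\mathfrak U$ is the $l$-width guarded negation unravelling of [BBV19], which satisfies the same $\mathrm{GNFP}^l[\sigma]$ sentences as $\mathfrak A$.

If $\mathfrak A\models Q$, a homomorphism from an expansion lifts to $\mathfrak U$ along a tree decomposition, so $Q$ is unavoidable. If $\mathfrak A\not\models Q$, then $Q$ is avoidable because $\mathfrak U\to\mathfrak A$. Thus $\mathfrak A\models\phi^{\mathcal L}$. ∎

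*Proof of Theorem 1.1.* Invariance of $\mathcal L$ gives (1)⇒(2), Proposition 3.2 gives (2)⇒(3), and (3)⇒(1) is immediate. Condition (3) says that the extended sentence $\neg(\phi\leftrightarrow\phi^{\mathcal L})$ has no finite model, which Theorem 1.2 decides. ∎

## 4 Templates for GSO-Datalog queries

Fix a Boolean GSO-Datalog query $Q$ whose rules have at most $\ell$ variables. A *pp-relation* of a structure is a relation defined by a conjunctive query, with equality allowed. A *cell* is a minimal nonempty pp-relation.

**Lemma 4.1.** *There are finitely many countable structures, called templates, with the following properties.*

1. *No template satisfies $Q$, and every finite structure that fails $Q$ maps to a template.*
2. *A template $\mathfrak T$ has finitely many pp-relations of each arity $n$, and its $n$-ary cells partition $T^n$.*
3. *One can compute an index set for the templates. Given an index, one can list definitions of all pp-relations of any given arity, and decide whether a definition gives the empty relation and whether two definitions give the same relation.*

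For the query "there is a directed cycle", one can take the single template $(\mathbb Q,<)$. Its binary cells are $<$, $=$ and $>$.

*Proof.* A *piece* of arity $n$ is a finite structure with a distinguished $n$-tuple, which may have repeated entries. Pieces correspond to conjunctive queries, and $X(\mathfrak T)$ denotes the relation defined by $X$. Let $X\oplus Z$ be the result of gluing two pieces along their distinguished tuples. Put $X\approx X'$ if, for all $Z$,
$$X\oplus Z\models Q\iff X'\oplus Z\models Q .$$

*Representatives.* We use Courcelle's composition theorem and its standard consequence [Cou90]; see also [BKR21]. There is a computable rank such that pieces of arity $n$ with the same GSO type of that rank are equivalent. So $\approx$ has finite index in each arity. Moreover, one can compute representatives of the types realized at any given tree-width. We show that every piece $X$ is equivalent to one of tree-width at most $\ell+n$.

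Suppose an expansion $P$ maps to $X\oplus Z$. Form a piece $X_Z$ from the distinguished tuple of $X$ and those elements of $P$ that go to undistinguished elements of $X$. For each atom of $P$ whose image comes from $X$, choose an atom of $X$ with that image. Put the atom of $P$ into $X_Z$, replacing each argument that was not kept by the corresponding argument of the chosen atom.

Then $X_Z\to X$ and $P\to X_Z\oplus Z$. Adding the distinguished elements to every bag shows that $X_Z$ has tree-width at most $\ell+n$.

Now glue one such $X_Z$ onto the bare distinguished tuple of $X$ for each class of pieces $Z$ with $X\oplus Z\models Q$. The result is equivalent to $X$ and obeys the same bound. Hence we can compute a finite set $\mathcal R_n$ that meets every class of arity $n$. Testing against $\mathcal R_n$ decides $\approx$.

*Construction.* Call a finite structure $Z$ *maximal* if $Z\not\models Q$, and $Z\sqcup Y\approx Z$ whenever $Z\sqcup Y\not\models Q$. This depends only on the class of $Z$, and it is decidable. Every finite structure that fails $Q$ can be made maximal by adding disjoint parts, since each change of class enlarges the set of classes that complete it to a model of $Q$. The maximal members of $\mathcal R_0$ index the templates.

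Start from such a $Z$. Repeatedly choose a tuple of the current structure and a piece, and glue the piece onto the tuple unless this makes $Q$ true. Schedule the choices so that each is eventually considered, and let $\mathfrak T$ be the direct limit. Since expansions are finite, $\mathfrak T\not\models Q$. By construction,
$$\bar a\in X(\mathfrak T)\iff(\mathfrak T,\bar a)\oplus X\not\models Q. \tag{$*$}$$

*Properties.* The right side of $(*)$ can be tested on the finite parts of $\mathfrak T$. So $X(\mathfrak T)$ depends only on the class of $X$.

If $\bar a\notin X(\mathfrak T)$, then some finite part $Y$ of $(\mathfrak T,\bar a)$ has $Y\oplus X\models Q$. The relation $Y(\mathfrak T)$ contains $\bar a$ and is disjoint from $X(\mathfrak T)$. It follows that the least pp-relation containing $\bar a$ is a cell. This proves (2).

By maximality, $Z\sqcup W\approx Z$ for every finite part $W$ of $\mathfrak T$. With $(*)$ in arity $0$, this shows that a finite $Y$ maps to $\mathfrak T$ iff $Y\sqcup Z\not\models Q$. This proves (1), and it decides emptiness of pp-relations. By (2), two pp-relations are equal iff they meet the same relations $X(\mathfrak T)$ with $X\in\mathcal R_n$. This proves (3). ∎

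## 5 Identifying unavoidable queries

### 5.1 The cell game

Fix a template $\mathfrak T$. An *instance* is an undirected graph labelled with bags and overlaps, in which each vertex $v$ also carries a cell $P_v$. The arity of $P_v$ is the size of the bag, and its tuples must satisfy the atoms of the bag. For an edge $e$ from $v$ to $w$ with overlap $\rho$, we require that the relation
$$[e]=\{(\bar a,\bar b)\in P_v\times P_w: a_i=b_{\rho(i)}\text{ for all }i\in\operatorname{dom}\rho\}$$
be nonempty. The reverse edge $e^{-1}$ has the converse relation.

For a walk $W$, let $[W]$ be the composition of the relations of its edges. The empty walk at $v$ gives the identity on $P_v$. We record three properties.

- **(W1)** Only finitely many relations $[W]$ are possible. If $W$ leads from $v$ to $w$, then $[W]$ has domain $P_v$ and range $P_w$. In particular $[WW^{-1}]$ is reflexive.
- **(W2)** If $[W]\subseteq P\times P$ contains a pair $(\bar a,\bar a)$, then it is reflexive on $P$.
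- **(W3)** $[ee^{-1}e]=[e]$ for every edge $e$.

The first two hold because the relations are pp-relations of arity at most $2m$, and a nonempty pp-relation inside a cell is the whole cell. The third holds because $[e]$ only equates coordinates.

Call a relation $R=[W]\subseteq P\times P$ *strict* if $R\circ R=R$ and $R$ contains no pair $(\bar a,\bar a)$.

The *cell game* on a code $t$ is played as follows. Eve chooses a template and a cell for the root. Adam then repeatedly moves to a child, and Eve chooses a cell for it. She must keep the path traversed so far an instance. A player who cannot move loses. Adam wins an infinite play if some tail of it can be cut into finite segments that all have the same strict relation.

By Lemma 4.1, the winning condition is $\omega$-regular and computable. We can therefore compute a $\mu$-calculus formula $Q^\infty$ saying that Adam wins [GTW02]. Renumbering the bags does not change the winner, since infinitely many cut points receive the same permutation and adjacent segments can be merged.

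Suppose $Q$ is avoidable for $\mathfrak D(t)$. By Lemma 4.1, there is a homomorphism with finite range from $\mathfrak D(t)$ to a template. Let Eve give each node the cell of its image. Among infinitely many cut points on a branch, two have the same image $\bar a$. An idempotent relation common to the segments must then contain $(\bar a,\bar a)$. So Eve wins.

For the rest of the section, suppose that $t$ is regular and Eve wins. She has a finite-memory winning strategy [GTW02]. It labels $t$ with cells, making it an instance that is the unfolding of a finite directed graph $S$ and has no branch won by Adam. We construct a finite image of $\mathfrak D(t)$ that fails $Q$. Homomorphisms and coverings of instances preserve all labels.

### 5.2 Folding the tree

**Lemma 5.1.** *Every sufficiently large finite set $X$ of nodes of $t$ contains two distinct nodes joined by a simple path whose relation is reflexive.*

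*Proof.* Descend from the root, always moving to a child whose subtree contains the most nodes of $X$. If nodes have at most $d$ children, one step takes this count from $c$ to at least $(c-1)/d$. So for large $X$ the count drops many times.

At each drop, record the current node $y_i$ and a node $x_i\in X$ that is in the subtree of $y_i$ but not in that of the chosen child. By the pigeonhole principle, we can keep many indices for which $y_i$ is a copy of the same vertex of $S$, and the path from $y_i$ to $x_i$ has the same relation $C$.

By Ramsey's theorem, there are $i<j<k$ such that the three downward paths between $y_i$, $y_j$ and $y_k$ have the same relation $R$. Then $R\circ R=R$. The path from $y_i$ to $y_j$ can be repeated forever along a branch, so $R$ is not strict. By (W2) it is reflexive.

The simple path from $x_i$ to $x_j$ has relation $C^{-1}\circ R\circ C$. This contains $C^{-1}\circ C$, which is reflexive. ∎

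**Lemma 5.2.** *The tree $t$ maps to a finite connected loopless instance $\Gamma_0$ in which no closed walk has a strict relation.*

*Proof.* Let $R\subseteq P\times P$ be strict. An *$R$-chain of length $n$* is a sequence $x_0,\dots,x_n$ of nodes with cell $P$, together with a walk of relation $R$ from each node to the next.

For $i<j$ there is a walk of relation $R$ from $x_i$ to $x_j$. It reduces to the simple path by deleting factors $ee^{-1}$, which are reflexive. So the relation of the simple path is contained in $R$ and is not reflexive. The $x_i$ are therefore distinct, and Lemma 5.1 bounds $n$.

The *profile* of a node $x$ consists of its bag, its cell, the parity of its depth, and a set of triples. The triple $(C,R,n)$ is in this set if $R$ is strict and some walk with relation $C$ leads from $x$ to the start of an $R$-chain of length $n$. There are finitely many profiles.

Let $\Gamma_0$ be the quotient of $t$ that identifies nodes with equal profiles, and identifies parallel edges with equal overlaps. Depth parity makes it loopless.

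Every edge $e$ of $\Gamma_0$ is the image of a tree edge. So if $(C,R,n)$ belongs to the profile at the end of $e$, then $([e]\circ C,R,n)$ belongs to the profile at its start. The same then holds along every walk of $\Gamma_0$.

Suppose a closed walk at $v$ has a strict relation $R$. The profile $v$ contains $(\mathrm{id},R,0)$. Whenever it contains $(\mathrm{id},R,n)$, it contains $(R,R,n)$, and therefore $(\mathrm{id},R,n+1)$. This contradicts the bound on chains. ∎

### 5.3 Making closed walks reflexive

**Lemma 5.3.** *$\Gamma_0$ has a finite connected covering $\Gamma$ in which the relation of every closed walk is reflexive.*

*Proof.* Let $X$ be the set of oriented edges of $\Gamma_0$. Let $M$ be the monoid of triples $(v,[W],w)$, for $W$ a nonempty walk from $v$ to $w$, with an identity $1$ and a zero $0$ added. Triples multiply by composition when their endpoints match, and give $0$ otherwise. Let $\eta:X^*\to M$ be the natural morphism.

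Let $D$ be the submonoid consisting of $0$, $1$ and the triples $(v,R,v)$ with $R$ reflexive. By Lemma 5.2 and (W2), it contains every idempotent. If $aba=a$, then $ab$ and $ba$ are idempotent. Inserting a member of $D$ between the two factors gives either $0$ or another member of $D$, since inserting a reflexive relation can only enlarge a composition. So Fact 2.2 gives a morphism $\gamma$ into a finite group, say of order $n$.

Choose an orientation of each edge. Form the covering whose vertices are the pairs $(v,g)$ with $g$ in the group, joining $(v,g)$ to $(w,g\gamma(e))$ for each chosen edge $e$ from $v$ to $w$. Let $\Gamma$ be one of its components.

Project a nonempty closed walk of $\Gamma$ to $\Gamma_0$, and replace every backward step $e^{-1}$ by $e^{-1}(ee^{-1})^{n-1}$. By (W3), this does not change the relation. The replacement has $\gamma$-value $\gamma(e)^{-1}$, so the whole word has $\gamma$-value $1$. Its image in $M$ is thus a triple in $D$, and its relation is reflexive. ∎

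### 5.4 Networks of bounded tree-width

Let $E$ be the edge set of $\Gamma$. For $K\subseteq E$, let $J_K(v,v')$ be the union of the relations of all walks from $v$ to $v'$ that use only edges of $K$. These relations grow with $K$, and
$$J_K(v,v')\circ J_K(v',v'')\subseteq J_K(v,v'').$$
By (W1), we can choose $p\ge2$ so that every such union is already attained by the walks of length at most $p$.

**Lemma 5.4.** *Let $W=W_1\cdots W_p$ be a walk in $K$ from $v$ to $v'$. If every $W_i$ traverses every edge of $K$ in both directions, then $[W]=J_K(v,v')$.*

*Proof.* Let $e_1\cdots e_q$ be a walk in $K$ from $v$ to $v'$ with $q\le p$. Choose an occurrence of $e_i$ in $W_i$. This gives a factorization $W=U_0e_1U_1\cdots e_qU_q$ in which every $U_i$ is closed. By Lemma 5.3, $[W]\supseteq[e_1\cdots e_q]$. ∎

Fix the constants
$$w=\ell+2,\qquad n_0=p^{|E|+1},\qquad s=2(w+1)n_0,\qquad N=(2s+w+1)\,2^{|E|}.$$
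Let $\pi:\Delta\to\Gamma$ be the covering given by Fact 2.3 for $N$, with labels inherited from $\Gamma$. We call its vertices *points*. Note that $s$ was fixed before $\Delta$.

The case $n=2$ of Fact 2.3 says that ${\sim_K}\cap{\sim_{K'}}={\sim_{K\cap K'}}$. So any two points $x,y$ have a least set $K(x,y)$ with $x\sim_{K(x,y)}y$. Put
$$J(x,y)=J_{K(x,y)}(\pi x,\pi y).$$
This relation has domain $P_x$ and range $P_y$, and $J(x,x)$ is the identity. If an edge $e$ leads from $x$ to $y$, then $J(x,y)=[e]$, by (W3) and because $\Gamma$ is loopless.

A *network* is a finite graph in which each vertex $u$ is labelled by a point $x_u$. A *solution* is a function $f$ with $f(u)\in P_{x_u}$ for every vertex, and $(f(u),f(u'))\in J(x_u,x_{u'})$ for every edge $uu'$. A network that is a tree always has a solution.

The next two lemmas let us shorten long paths and replace small networks by trees.

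**Lemma 5.5.** *For any points $x_0,\dots,x_{n_0}$ there are $i,j$ with $j\ge i+2$ and*
$$J(x_i,x_j)\subseteq J(x_i,x_{i+1})\circ\cdots\circ J(x_{j-1},x_j).$$

*Proof.* Let $K_r=K(x_{r-1},x_r)$. Split the sequence $K_1,\dots,K_{n_0}$ into $p$ blocks of equal length. If some block has a smaller union than the whole sequence, repeat inside that block. This can happen at most $|E|$ times. We thus reach an interval $K_{i+1},\dots,K_j$ made of $p$ nonempty blocks with the same union $K$.

By minimality, $K_r$ is exactly the edge set of a walk $V_r$ from $\pi x_{r-1}$ to $\pi x_r$. The walk $V_rV_r^{-1}V_r$ traverses each of these edges in both directions, and its relation is contained in $J(x_{r-1},x_r)$.

By Lemma 5.4, the concatenation of these walks over the interval has relation $J_K(\pi x_i,\pi x_j)$. This contains $J(x_i,x_j)$, because $K(x_i,x_j)\subseteq K$. ∎

**Lemma 5.6.** *Let $Y$ be a nonempty set of at most $2s+w+1$ points. There is a tree network with a vertex $u_x$ labelled $x$ for each $x\in Y$, such that every solution $f$ has $(f(u_x),f(u_y))\in J(x,y)$ for all $x,y\in Y$.*

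*Proof.* Let $V$ be the set of cosets that contain a point of $Y$, so $|V|\le N$. Consider the hypergraph on $V$ whose hyperedges are the sets $\{c\in V:z\in c\}$ for points $z$. Two cosets are adjacent in it iff they intersect.

Take a cycle $c_0,\dots,c_{n-1}$ of cosets with $3\le n\le N$, and choose $x_i\in c_{i-1}\cap c_i$. Fact 2.3 gives a point in $c_{i-1}\cap c_i\cap c_{i+1}$ for some $i$. For $n\ge4$ this is a chord, so the hypergraph is chordal.

For $n=3$, it shows that any three pairwise intersecting cosets have a common point. A nonempty intersection of two cosets is again a coset. By induction, every finite pairwise intersecting family has a common point. So the hypergraph is conformal.

A chordal conformal hypergraph has a join tree [BFMY83]. This is a tree on its hyperedges in which the hyperedges containing any given vertex form a subtree. Label each hyperedge by a point that defines it. Every $x\in Y$ occurs as a label, because $\{x\}$ is an $\emptyset$-coset in $V$.

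For $x,y\in Y$, all labels on the path from $u_x$ to $u_y$ lie in the $K(x,y)$-coset of $x$. Hence consecutive labels $z,z'$ satisfy $K(z,z')\subseteq K(x,y)$. The composition of the constraints along the path is therefore contained in $J(x,y)$. ∎

**Proposition 5.7.** *Every network of tree-width at most $w$ has a solution.*

*Proof.* Take a rooted tree decomposition with nonempty bags in which each node has at most two children. For a node $\beta$, let $W_\beta$ be the subnetwork induced by the vertices that occur at or below $\beta$.

Working upwards, we construct a tree network $N_\beta$ with at most $s$ vertices, and a label-preserving map $\iota_\beta$ from the bag of $\beta$ into $N_\beta$. We maintain the following invariant.

> For every solution $f$ of $N_\beta$, the assignment $f\circ\iota_\beta$ extends to a solution of $W_\beta$.

At the root this proves the proposition, since tree networks have solutions.

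Let $Y$ consist of the labels occurring in the bag of $\beta$ and in the networks of its children. Then $|Y|\le2s+w+1$. Take the tree from Lemma 5.6, and let $\iota_\beta$ send a vertex labelled $x$ to $u_x$.

A solution $f$ of this tree assigns a value $f(u_x)$ to each point $x\in Y$, and these values satisfy $J$ on all pairs. They therefore solve the networks of the children, and they satisfy the edges inside the bag of $\beta$. By induction they extend below each child. The extensions agree with one another and with $f\circ\iota_\beta$, because the value of a shared vertex depends only on its label. So the invariant holds.

It remains to shrink the tree. Mark the at most $w+1$ vertices in the range of $\iota_\beta$, and apply two reductions for as long as possible.

- Delete an unmarked leaf.
- On a path of $n_0$ edges whose inner vertices are unmarked and have degree two, replace the segment given by Lemma 5.5 by a single edge.

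In both cases every solution of the smaller tree extends to the larger one, so the invariant is kept. At the end, at most $2(w+1)$ vertices are marked or have degree at least three. The paths between consecutive such vertices have fewer than $n_0$ edges. So there are at most $s$ vertices. ∎

### 5.5 The finite image

*Proof of Theorem 1.3.* One direction was shown in Section 5.1. For the other, let $\mathfrak F=\mathfrak D(\Delta)$. The homomorphism $t\to\Gamma_0$ lifts to $\Gamma$ and then to $\Delta$, so $\mathfrak D(t)\to\mathfrak F$. We show that $\mathfrak F\not\models Q$.

Suppose that $h$ is a homomorphism from an expansion $\mathfrak P$ of $Q$ to $\mathfrak F$. We make three choices.

- For each element $a$ of $\mathfrak P$, choose a point $x_a$ and a position $i_a$ in its bag that represents $h(a)$.
- For each atom $\alpha$ of $\mathfrak P$, choose a point $x_\alpha$ and an atom of its bag that represents $h(\alpha)$.
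- For each argument position of $\alpha$, holding $a$ say, choose a walk from $x_\alpha$ to $x_a$ whose overlaps carry the corresponding bag element to $i_a$. Such a walk exists by the definition of decoding.

Form a network with a vertex for each element and each atom, labelled as above, and a fresh path copying each chosen walk. An empty walk is represented by one edge between vertices with equal labels. This network is a subdivision of the incidence multigraph of $\mathfrak P$, so its tree-width is at most $\ell+2=w$.

By Proposition 5.7 it has a solution $f$. The constraints along each path equate the coordinates linked by the overlaps, and $f(\alpha)$ satisfies the atoms of the bag of $x_\alpha$. Hence $a\mapsto f(a)_{i_a}$ is a homomorphism from $\mathfrak P$ to $\mathfrak T$. This contradicts $\mathfrak T\not\models Q$. ∎

## 6 Further applications

### 6.1 Best approximations

The treeification lemma of [BGO14] gives each conjunctive query a weakest guarded sentence that implies it. The next corollary is a finite-model counterpart for recursive queries. Dually, it gives a uniform interpolant for $\neg Q$ with respect to consequences in $\mathcal L$.

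**Corollary 6.1.** *Let $Q$ be a Boolean GSO-Datalog query and $\mathcal L$ a target. Over finite structures, $Q^{\mathcal L}$ implies $Q$, and every $\mathcal L$-sentence that implies $Q$ also implies $Q^{\mathcal L}$.*

*Proof.* If $\mathfrak A$ is finite and satisfies $Q^{\mathcal L}$, then $Q$ is unavoidable for its unravelling. The unravelling maps to $\mathfrak A$, so $\mathfrak A\models Q$.

Now suppose $\chi\in\mathcal L$ implies $Q$ over finite structures, and $\mathfrak A$ is a finite model of $\chi$. The structure $\mathfrak B$ of Proposition 3.2 satisfies $\chi$, and hence $Q$. So $\mathfrak A\models Q^{\mathcal L}$. ∎

### 6.2 Nested queries

For satisfiability, queries may also have free variables and be nested under negation. Extend the grammar of GNFP by formulas
$$\alpha(\bar x)\wedge Q[\psi_1,\dots,\psi_r](\bar x).$$
Here $\alpha$ is an atom with variables $\bar x$, and $Q$ is a GSO-Datalog query of positive arity over relations $R_1,\dots,R_r$. The query is evaluated with $R_i$ interpreted by $\psi_i$. Each $\psi_i$ is a formula of the extended grammar that has a conjunct guarding all its free variables, and has no free fixpoint variables.

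**Corollary 6.2.** *Finite satisfiability is decidable for this logic.*

*Proof.* Take an innermost formula of the new kind. Introduce fresh relations $R_1,\dots,R_r$, $R$ and $R^-$, and replace the formula by $\alpha(\bar x)\wedge R(\bar x)$. Add the following conjuncts.

- GNFP sentences that define each $R_i$ by $\psi_i$, and $R^-$ by $\alpha\wedge\neg R$.
- The sentence $\neg\exists\bar x\,(R^-(\bar x)\wedge Q(\bar x))$, which is the negation of a Boolean GSO-Datalog query.
- The sentence $\forall\bar x\,(R(\bar x)\to Q'(\bar x))$. Here $Q'$ is the GNFP formula obtained from the program by guarding each recursively defined predicate with a fresh relation.

The formula $Q'$ implies $Q$, and equals it when the fresh guards are full. So these conjuncts force $\alpha\wedge R$ to have the intended meaning, and every finite structure can be expanded to satisfy them. Repeating this step yields an extended sentence, to which Theorem 1.2 applies. ∎

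## 7 Conclusions

For GNFP sentences and their Boolean combinations with GSO-Datalog queries, definability in GFP, $\mathrm{GNFP}^k$ and $\mathrm{UNFP}^k$ is decidable over finite structures and is characterized by bisimulation invariance. The backward mappings of [BBV19] are used unchanged. The forward mapping now asks what holds in all finite images of the unravelling.

The GSO hypothesis in Theorem 1.2 cannot be dropped, since containment of arbitrary Datalog programs is undecidable [Shm93]. We have not determined the complexity of our procedures. We also leave open definability for the nested logic of Section 6.2, the finite problem for all inputs allowed in [BBV19], and the finite version of [GHO02] for arbitrary GSO sentences.
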